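\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\be}{\boldsymbol{\eta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\bib}{\vskip6pt\par\noindent\hangindent=1cm\hangafter=1 }
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\begin{document}

\begin{center}
{\Large\bf Tail Robustness Over All Designs Limits\\[1mm]
Super-Efficiency to Less Than One Dimension}
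\vskip5mm
Claude. Autonomous unpublished manuscript
\vskip5mm
{\large\bf Abstract}
\end{center}

A prior on $d$ coefficients saves $g$ dimensions at a point if the lower limit
of its Ces\`aro-average risk there, in units of $\log(n)/(2n)$, is $d-g$. The
Grouped Horseshoe prior saves $d-1$ dimensions at the origin. We consider
Gaussian linear regression with known variance, fixed $d$ and a prior that does
not depend on the design. Suppose the posterior mean stays within a bounded
number of standard errors of least squares, over all designs having at least
unit information in every direction. We prove that the prior then saves less
than one dimension at every point. We also find the price of a larger saving.
For $d\ge2$, the worst prediction risk over such designs with condition number
$\kappa$ is at least $\{2-o(1)\}\log\log\kappa$ if $g=1$, and at least
$\{2-o(1)\}(g-1)\log\kappa$ if $g>1$. The Grouped Horseshoe prior attains these
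bounds. A grouped prior with a logarithmic pole is robust over all such designs
and retains the $\log\log n$ risk improvement of the univariate horseshoe.

\section{Introduction}\label{sec:intro}

Continuous shrinkage priors are commonly judged on two criteria, both prominent
in the analysis of the horseshoe prior by Carvalho \textit{et al.} (2010). The
first is \emph{tail robustness}: the posterior mean should stay within a bounded
distance of the observation, and this distance should vanish for large signals.
The second is \emph{super-efficiency}: when the true parameter is zero, the
Ces\`aro-average Kullback-Leibler risk $R_n$ should improve on the rate
$d\log(n)/(2n)+O(1/n)$ of a smooth prior in dimension $d$ (Clarke \& Barron,
1990). Bhadra \textit{et al.} (2017) and Womack \& Yang (2019), among others,
strengthen the pole at the origin to do better on the second criterion.

He \& Wand (2024) examine both criteria for the Grouped Horseshoe prior of Xu
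\textit{et al.} (2016). They establish tail robustness when the noise has
identity covariance matrix, and for $d\ge2$ they obtain
$R_n\le\log(n)/(2n)+O(1/n)$ at the origin. The $-\log\log(n)/n$ term of the
univariate case is missing, which they interpret as a loss of super-efficiency.
Measured against $d\log(n)/(2n)$, however, their bound saves $d-1$ of the $d$
dimensions. Their application is to regression, where the covariance matrix of
the least squares estimate is set by the design and is seldom a multiple of the
identity. This raises the question of how many dimensions a prior can save if
its shrinkage is to remain bounded whatever the design.

For Gaussian regression with known variance, and priors chosen independently of
the design, the answer is less than one, however large the group. Every saving
below one is attainable. Thus the Grouped Horseshoe prior is tail robust
uniformly in the design only when $d=1$. More generally, for each saving and
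each pattern of design eigenvalues we give a lower bound on the worst-case
shrinkage and prediction risk. The bound assumes nothing about the symmetry,
smoothness or mixture structure of the prior. For $d\ge2$ the Grouped Horseshoe
prior meets it, including the leading constant, as the design becomes
ill-conditioned. So its risk rate cannot be matched by a prior that is more
robust to leading order.

The tension between doing well at a point and limiting the worst case is
classical for a single experiment (Efron \& Morris, 1971; Bickel, 1983). Brown
(1975) and Casella (1980) show that unequal weights and poor conditioning
obstruct minimax shrinkage. Som \textit{et al.} (2016) find a conditional form
of Lindley's paradox for priors with a shared scale. Recent tail robustness
results concern particular priors: Aguilar \textit{et al.} (2025) treat a
grouped prior, and Bhadra \& Polson (2026) treat the ordinary horseshoe with
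unequal variances. We know of no earlier bound that links the rate of $R_n$ to
robustness across designs for arbitrary priors.

The nearest mathematical precedent is Kovalev \textit{et al.} (2007). They study
measures that give comparable mass to all congruent intersecting boxes. They
show that $\Vert\bx\Vert^{-g}$ has this property exactly when $g<1$, and that
such measures vanish on sets of zero $(d-1)$-dimensional measure. Our threshold
has the same geometric source. Uniform tail robustness does not imply their
condition, even locally: their Lemma 3.1 excludes independent horseshoe priors,
which we show to be uniformly tail robust. Our averaging over orientations is a
form of the bush argument for Kakeya sets (Bourgain, 1991).

Section \ref{sec:setup} contains definitions. The lower bounds are in Section
\ref{sec:lower} and the matching upper bounds are in Section \ref{sec:upper}.
Section \ref{sec:thresh} gives a consequence for thresholding, and Section
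\ref{sec:concl} concludes. All proofs are in the supplement that follows the
references.

\subsection{Notation}

We write $I(\cdot)$ for an indicator, $x_+\equiv\max(x,0)$, $\Vert\cdot\Vert$
for the Euclidean norm and
$\Vert\bx\Vert_{\bSig}\equiv\Vert\bSig^{-1/2}\bx\Vert$. The vector $\bx_{-1}$ is
$\bx$ without its first entry. The random vectors $\bZ$, $\bU$ and $\bV$ are,
respectively, $N(\bzero,\bI_d)$, uniform on the unit sphere and uniform on the
unit ball of $\real^d$. The dimension $d$ is fixed. Positive constants $c$ and
$C$ may change from line to line, and depend only on $d$ unless stated
otherwise. The relation $f\asymp h$ means that $f/h$ lies between two positive
constants.

\section{Risk Savings and Robustness Constants}\label{sec:setup}

A \emph{prior} is any probability measure $\Pi$ on $\real^d$. For $n$
independent $N(\bt^0,\bI_d)$ observations, $nR_n$ is the Kullback-Leibler
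divergence from their true joint distribution to their marginal distribution
under $\Pi$. The \emph{saving} of $\Pi$ at $\bt^0$ is
$$d-\liminf_{n\to\infty}\frac{2nR_n}{\log n}.$$
It is $0$ where $\Pi$ has a positive continuous density and $d$ at an atom.

Robustness is assessed in the model
\begin{equation}
\by|\bt\sim N(\bt,\bSig),\qquad \bt\sim\Pi.
\label{eq:model}
\end{equation}
In linear regression $\by$ is the least squares estimate and
$\bSig=\sigma^2(\bX^T\bX)^{-1}$. By a \emph{design} we mean a positive definite
$\bSig$ with eigenvalues $1\ge s_1^2\ge\cdots\ge s_d^2>0$. The restriction
$s_1\le1$ says that the data carry at least unit information in each direction.
The design has \emph{condition number} $\kappa\equiv s_1/s_d$ and \emph{shape}
$\bS\equiv\diag(s_1,\ldots,s_d)/s_1$. The designs of shape $\bS$ are
\begin{equation}
\bSig=\rho^2\bQ\bS^2\bQ^T,\qquad 0<\rho\le1,\quad \bQ\ \mbox{orthogonal}.
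\label{eq:design}
\end{equation}
An important shape is $\bS_\kappa\equiv\diag(1,1/\kappa,\ldots,1/\kappa)$, with
$\bS_\kappa\equiv1$ if $d=1$. It has one poorly measured direction, as happens
with a single near-collinearity or a factor with one rare level.

The worst-case shrinkage and the worst-case prediction risk are
$$b(\Pi,\bSig)\equiv\sup_{\by}\Vert\by-E(\bt|\by)\Vert_{\bSig},\qquad
M(\Pi,\bSig)\equiv\sup_{\bt^0}E_{\bt^0}\Vert E(\bt|\by)-\bt^0\Vert_{\bSig}^2.$$
The first corresponds to the constant $b_\tau$ in Result 3 of He \& Wand (2024).
Least squares has prediction risk $d$, so
\begin{equation}
M(\Pi,\bSig)^{1/2}\le b(\Pi,\bSig)+d^{1/2}.
\label{eq:Mb}
\end{equation}
We call $\Pi$ \emph{uniformly tail robust} if
$B(\Pi)\equiv\sup_{\bSig}b(\Pi,\bSig)$ is finite, the supremum being over all
designs.

Our bounds involve the two quantities
$$L_g(\bS)\equiv\log E\big(\Vert\bS\bV\Vert^{-g}\big)\quad\mbox{and}\quad
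J_g(\kappa)\equiv1+\int_{1/\kappa}^1t^{-g}\,dt,\qquad 0<g\le d.$$
The first is non-negative, increases with $g$ and is finite exactly when $g<d$.

\section{Lower Bounds for Arbitrary Priors}\label{sec:lower}

The mechanism can be described informally for the shape $\bS_\kappa$. The
likelihood confines $\bt$ to a thin tube. About $\kappa^{d-1}$ such tubes pass
through the origin in different directions, and all contain the same central
ball. A typical tube has a share $\kappa^{-(d-1)}$ of the surrounding prior
mass. If the saving is $g$ then the central ball has a share of about
$\kappa^{-(d-g)}$. Within the tube, the prior therefore resembles a point mass
at zero with odds $\kappa^{g-1}$.

\subsection{Existence of a Blind Spot}

For the design (\ref{eq:design}) put $\bz\equiv(\rho\bQ\bS)^{-1}\by$ and
$\be\equiv(\rho\bQ\bS)^{-1}\bt$. Then $\bz|\be\sim N(\be,\bI_d)$, and $z_1$ is
the $z$-score of the least precisely measured direction. Our first result,
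proved in Section \ref{sec:d1}, gives designs for which the entire posterior
distribution almost ignores a large value of $z_1$.

\begin{result}\label{res:blind}
There is a constant $C_0$, depending only on $d$, with the following property.
Let $\Pi$ have saving at least $g\in(0,d]$ at the origin, let $\bS$ be a shape,
and let $\ell\ge1$ and $0\le q\le\ell$ satisfy
\begin{equation}
\tfrac12\ell^2+q^2+(3d+2)\log\ell+C_0<L_g(\bS).
\label{eq:cond}
\end{equation}
Then there are designs (\ref{eq:design}), with $\rho$ arbitrarily small, such
that on the set $\mathcal Z\equiv\{\bz:|z_1|\le\ell,\ \Vert\bz_{-1}\Vert\le q\}$:
\begin{itemize}
\item[(i)] $E(|\eta_1|\,|\,\bz)\le2/\ell$;
\item[(ii)] the posterior distributions given any $\bz,\bz'\in\mathcal Z$ with
$\bz_{-1}=\bz'_{-1}$ are within total variation distance $6/\ell$.
\end{itemize}
Suppose further that $g>1$, $\bS=\bS_\kappa$ and (\ref{eq:cond}) holds with
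$(g-1)\log\kappa-\log\ell$ on its right-hand side. Then there are arbitrarily
small $\rho$ for which (i) and (ii) hold with probability at least $1-1/\ell$
when $\bQ$ is uniformly distributed.
\end{result}

The last statement shows that, for $g>1$ and one poorly measured direction, most
orientations of the design are unfavourable at a suitable scale.

\subsection{Worst-Case Shrinkage and Risk}

Result \ref{res:price} is deduced from Result \ref{res:blind} in Section
\ref{sec:d2}.

\begin{result}\label{res:price}
Let $\Pi$ have saving at least $g\in(0,d]$ at some point, let $\bS$ be a shape
and put $L\equiv L_g(\bS)$. If $g<d$ then, with suprema over designs of shape
$\bS$,
\begin{align*}
\sup b(\Pi,\bSig)^2&\ge2L-C\log(2+L),\\
\sup M(\Pi,\bSig)&\ge2L-C\{(1+L)\log(2+L)\}^{1/2}.
\end{align*}
If $g=d$ then both suprema are infinite. Moreover,
$L_g(\bS_\kappa)\ge\log J_g(\kappa)-C$. Hence, for $d\ge2$, $\bS=\bS_\kappa$ and
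$\kappa\to\infty$, both suprema are at least
$$\left\{\begin{array}{ll}
\{2-o(1)\}\log\log\kappa&\mbox{if }g=1,\\[1ex]
\{2-o(1)\}(g-1)\log\kappa&\mbox{if }g>1.
\end{array}\right.$$
\end{result}

The case $g=d$ includes spike-and-slab priors, for which the conclusion is a
familiar form of Lindley's paradox.

\subsection{The One-Dimension Limit}

As $\kappa\to\infty$, $J_g(\kappa)$ stays bounded only if $g<1$. This gives our
main conclusion, with details in Section \ref{sec:d3}.

\begin{result}\label{res:cap}
Let $\Pi$ be uniformly tail robust and put $B\equiv B(\Pi)$. Then at every
$\bt^0\in\real^d$,
$$R_n\ge\{d-1+\varepsilon-o(1)\}\frac{\log n}{2n},\qquad\mbox{where}\quad
\varepsilon=(2+B)^{-C}\exp(-B^2/2).$$
If it is assumed only that $M(\Pi,\bSig)$ is bounded over all designs, the same
inequality holds for some $\varepsilon>0$ depending on $d$ and that bound.
\end{result}

\section{Attainment of the Bounds}\label{sec:upper}

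\subsection{An Upper Bound for Grouped Priors}

Let $\bt$ consist of independent groups $\bt_1,\ldots,\bt_G$ of sizes
$d_1,\ldots,d_G$. Let $\bt_j$ have density $f_j(\Vert\bt_j\Vert)$, where $f_j$
is positive and non-increasing on $(0,\infty)$. Assume that there are $A\ge1$
and $0<g_j<d_j$ such that, for $0<r\le r'$,
\begin{equation}
\frac{f_j(r)}{f_j(r')}\le A\Big(\frac{r'}{r}\Big)^{A},\qquad\mbox{and}\qquad
\frac{f_j(r)}{f_j(r')}\le A\Big(\frac{r'}{r}\Big)^{g_j}\quad\mbox{if }r'\le2.
\label{eq:potter}
\end{equation}

\begin{result}\label{res:upper}
Assume (\ref{eq:potter}) and put $g\equiv g_1+\cdots+g_G$. For every design,
with shape $\bS$ and condition number $\kappa$, the bound
$$b(\Pi,\bSig)^2\le2L+C\log(2+L)$$
holds in each of the following cases:
\begin{itemize}
\item[(a)] $G=1$ and $L=L_g(\bS)$, with $C$ depending only on $d$ and $A$;
\item[(b)] $G\ge1$ and $L=\log J_g(\kappa)$, with $C$ depending only on $d$, $A$
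and the $g_j$.
\end{itemize}
\end{result}

Part (b) allows arbitrary correlation between the groups. Section \ref{sec:d4}
has the proof.

\subsection{Optimality of the Grouped Horseshoe Distribution}

For $0<a\le d$ let $\Pi_{d,a}$ be the prior
\begin{equation}
\bt|\lambda\sim N(\bzero,\lambda^2\bI_d),\qquad
p(\lambda)\propto\frac{\lambda^{a-1}I(\lambda>0)}{(1+\lambda^2)^{(a+1)/2}}.
\label{eq:family}
\end{equation}
These are among the beta mixtures of Armagan \textit{et al.} (2011), used in
grouped form by Bai \& Ghosh (2018). The Grouped Horseshoe distribution is
$\Pi_{d,1}$.

\begin{result}\label{res:ghs}
Let $0<a<d$. At the origin $\Pi_{d,a}$ has $R_n=a\log(n)/(2n)+O(1/n)$, so its
saving is $g=d-a$. For every design, with $L\equiv L_g(\bS)$ and $C$ depending
only on $d$ and $a$,
$$\big|b(\Pi_{d,a},\bSig)^2-2L\big|\le C\log(2+L),$$
and $M(\Pi_{d,a},\bSig)/(2L)\to1$ uniformly as $L\to\infty$. For the Grouped
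Horseshoe prior with $d\ge2$,
\begin{equation}
L=\sum_{k=1}^{d-1}\log\frac{s_1}{s_k}
+\log\Big(1+\log\frac{s_{d-1}}{s_d}\Big)+O(1).
\label{eq:Lghs}
\end{equation}
For $G$ independent Grouped Horseshoe groups, each of size at least $2$ and of
total size $d$, the saving at the origin is $d-G$. The suprema of $b^2$ and $M$
over designs with condition number at most $\kappa$ are then both
$\{2+o(1)\}\log J_{d-G}(\kappa)$ as $\kappa\to\infty$.
\end{result}

The proof is in Section \ref{sec:d5}. Comparison with Result \ref{res:price}
shows that, for $d\ge2$ and to leading order in $L$, the Grouped Horseshoe prior
has the smallest worst case over designs of a given shape among all priors that
save $d-1$ dimensions.

That worst case is nonetheless unbounded. Take a one-way layout with $d$ cell
means and unit error variance, in which one cell is observed once and the others
$N$ times each. Least squares has prediction risk $d$ for all $N$. By
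(\ref{eq:Lghs}), the maximum prediction risk of the Grouped Horseshoe posterior
mean is asymptotic to $2\log\log N$ if $d=2$, and to $(d-2)\log N$ if $d\ge3$.

\subsection{Uniformly Tail Robust Grouped Priors}

Our next result, proved in Section \ref{sec:d6}, identifies the members of
(\ref{eq:family}) that avoid this behaviour.

\begin{result}\label{res:robust}
\begin{itemize}
\item[(a)] The product of the priors $\Pi_{d_j,a_j}$, $1\le j\le G$, is
uniformly tail robust if and only if $\sum_j(d_j-a_j)<1$.
\item[(b)] As $g\uparrow1$,
$B(\Pi_{d,d-g})^2=\{2+o(1)\}\log\{1/(1-g)\}$.
\item[(c)] The density of $\Pi_{d,d}$ has a logarithmic pole at the origin,
where
$$R_n=\frac{d\log n}{2n}-\frac{\log\log n}{n}+O\Big(\frac1n\Big).$$
For each fixed design, its score function satisfies
$\nabla_{\by}\log p(\by)\sim-(d+1)\by/\Vert\by\Vert^2$ as
$\Vert\by\Vert\to\infty$.
\end{itemize}
\end{result}

Parts (a) and (b) show that both $d-1$ and the exponent $B^2/2$ in Result
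\ref{res:cap} are best possible. By (a) and (c), $\Pi_{d,d}$ extends the
horseshoe to every dimension with its pole, its $\log\log n$ term and its
robustness intact. Any finite product of such priors is uniformly tail robust.
This includes independent univariate horseshoe priors.

\section{Thresholding}\label{sec:thresh}

He \& Wand (2024) select a group by comparing a posterior shrinkage weight
$E(\gamma|\by)$ with a cut-off. Here we let $\gamma$ be any $[0,1]$-valued
function of $\bt$, the design and auxiliary variables of the prior such as
$\lambda$. Result \ref{res:thresh}, proved in Section \ref{sec:d7}, limits what
a different weight or cut-off can achieve in model (\ref{eq:model}).

\begin{result}\label{res:thresh}
Let $\Pi$ have saving at least $g\in(0,d)$ at the origin, and let
$L\equiv L_g(\bS)$ exceed a constant depending only on $d$. There are a design of
shape $\bS$ and a signal $\bt^1$ with
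$\Vert\bt^1\Vert_{\bSig}\ge\sqrt{2L}-3\sqrt{\log L}$ such that, for every
$\gamma$ as above and every $t\in\real$,
$$P_{\bt^1}\big\{E(\gamma|\by)>t+5L^{-1/2}\big\}
\le P_{\bzero}\big\{E(\gamma|\by)>t\big\}+2^{d/2}/L.$$
\end{result}

As $L\to\infty$, a chi-squared test distinguishes $\bt^1$ from $\bzero$ with both
error probabilities tending to zero. No statistic $E(\gamma|\by)$ separates them
by a fixed margin. This is a statement about missed signals, and does not explain
the false positives in the simulations of He \& Wand (2024).

\section{Conclusions}\label{sec:concl}

Sharing one scale across a group saves $d-1$ dimensions of Ces\`aro-average
risk, whereas uniform tail robustness permits less than one. For $d\ge2$ no prior
has both properties. The Grouped Horseshoe prior pays the smallest possible
leading-order price for the first, and $\Pi_{d,d}$ has the second.

Two features of the lower bounds are essential. The design must be allowed to
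rotate: a product of $d$ copies of $\Pi_{1,a}$ saves $d(1-a)$ dimensions, yet has
bounded $b$ over diagonal designs because $b^2$ then adds over coordinates. Also,
the prior must not depend on the design. Placing the Grouped Horseshoe prior on
$(\bQ\bS)^{-1}\bt$, in the manner of Zellner (1986), restores the identity shape
and hence a bounded $b$. We have not treated unknown error variance, singular
designs or growing $d$.

\section*{References}

\bib Aguilar, J.E., Kohns, D., Vehtari, A. \& B\"urkner, P.-C. (2025). R2 priors
for grouped variance decomposition in high-dimensional regression.
arXiv:2507.11833.

\bib Anderson, T.W. (1955). The integral of a symmetric unimodal function over a
symmetric convex set and some probability inequalities. \textit{Proceedings of
the American Mathematical Society}, \textbf{6}, 170--176.

\bib Armagan, A., Dunson, D.B. \& Clyde, M. (2011). Generalized beta mixtures of
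Gaussians. \textit{Advances in Neural Information Processing Systems},
\textbf{24}.

\bib Bai, R. \& Ghosh, M. (2018). High-dimensional multivariate posterior
consistency under global-local shrinkage priors. \textit{Journal of Multivariate
Analysis}, \textbf{167}, 157--170.

\bib Barron, A.R. (1987). Are Bayes rules consistent in information? In
\textit{Open Problems in Communication and Computation}, pp. 85--91. New York:
Springer.

\bib Bhadra, A., Datta, J., Polson, N.G. \& Willard, B. (2017). The horseshoe+
estimator of ultra-sparse signals. \textit{Bayesian Analysis}, \textbf{12},
1105--1131.

\bib Bhadra, D. \& Polson, N. (2026). Horseshoe priors for spatial small area
estimation: regular variation, tail robustness, and deep learning.
arXiv:2606.30659.

\bib Bickel, P.J. (1983). Minimax estimation of the mean of a normal distribution
subject to doing well at a point. In \textit{Recent Advances in Statistics},
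pp. 511--528. New York: Academic Press.

\bib Bourgain, J. (1991). Besicovitch type maximal operators and applications to
Fourier analysis. \textit{Geometric and Functional Analysis}, \textbf{1},
147--187.

\bib Brown, L.D. (1975). Estimation with incompletely specified loss functions
(the case of several location parameters). \textit{Journal of the American
Statistical Association}, \textbf{70}, 417--427.

\bib Carvalho, C.M., Polson, N.G. \& Scott, J.G. (2010). The horseshoe estimator
for sparse signals. \textit{Biometrika}, \textbf{97}, 465--480.

\bib Casella, G. (1980). Minimax ridge regression estimation. \textit{The Annals
of Statistics}, \textbf{8}, 1036--1056.

\bib Clarke, B.S. \& Barron, A.R. (1990). Information-theoretic asymptotics of
Bayes methods. \textit{IEEE Transactions on Information Theory}, \textbf{36},
453--471.

\bib Drasin, D. \& Shea, D.F. (1976). Convolution inequalities, regular variation
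and exceptional sets. \textit{Journal d'Analyse Math\'ematique}, \textbf{29},
232--293.

\bib Efron, B. \& Morris, C. (1971). Limiting the risk of Bayes and empirical
Bayes estimators, Part I: the Bayes case. \textit{Journal of the American
Statistical Association}, \textbf{66}, 807--815.

\bib He, V.X. \& Wand, M.P. (2024). The Grouped Horseshoe distribution and its
statistical properties. arXiv:2407.11423.

\bib Kovalev, L.V., Maldonado, D. \& Wu, J.-M. (2007). Doubling measures,
monotonicity, and quasiconformality. arXiv:math/0611110.

\bib Som, A., Hans, C.M. \& MacEachern, S.N. (2016). A conditional Lindley
paradox in Bayesian linear models. \textit{Biometrika}, \textbf{103}, 993--999.

\bib Womack, A. \& Yang, Z. (2019). Heavy tailed horseshoe priors.
arXiv:1903.00928.

\bib Xu, Z., Schmidt, D.F., Makalic, E., Qian, G. \& Hopper, J.L. (2016).
Bayesian grouped horseshoe regression with application to additive models. In
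\textit{AI 2016: Advances in Artificial Intelligence}, pp. 229--240. Cham:
Springer.

\bib Zellner, A. (1986). On assessing prior distributions and Bayesian regression
analysis with $g$-prior distributions. In \textit{Bayesian Inference and Decision
Techniques}, pp. 233--243. Amsterdam: North-Holland.

\newpage
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{equation}{0}
\setcounter{section}{0}
\centerline{\Large\bf Supplement}

\section{Derivation of Result \ref{res:blind}}\label{sec:d1}

Throughout the supplement, $\mu(r)\equiv\Pi(\Vert\bt\Vert\le r)$.

\subsection{Risk and Small Ball Probabilities}

The first lemma is standard. Its upper bound is that of Barron (1987).

\begin{lemma}\label{lem:risk}
At $\bt^0=\bzero$,
$$-d-\log\int_0^\infty\mu\big(2\sqrt{t/n}\big)e^{-t}\,dt\ \le\ nR_n\ \le\
\tfrac12-\log\mu(n^{-1/2}).$$
If $a>0$ and the saving at the origin exceeds $d-a$, then
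$\sup_{r>0}r^{-a}\mu(r)=\infty$.
\end{lemma}

\begin{proof}
With $\bx\equiv\sqrt n\,\bt$ we have
$nR_n=-E\log\int\exp(\bx^T\bZ-\Vert\bx\Vert^2/2)\,d\Pi$. For the upper bound,
restrict the integral to $\Vert\bx\Vert\le1$ and use Jensen's inequality. For the
lower bound, use $\bx^T\bZ\le\Vert\bZ\Vert^2+\Vert\bx\Vert^2/4$ and
$\int e^{-\Vert\bx\Vert^2/4}d\Pi=\int_0^\infty\mu(2\sqrt{t/n})e^{-t}dt$. If
$r^{-a}\mu(r)$ is bounded, the lower bound gives $nR_n\ge(a/2)\log n-O(1)$, so
the saving is at most $d-a$.
\end{proof}

\subsection{Choice of Scale}

The prior may behave irregularly across scales. The next lemma, an elementary
convolution inequality of the kind studied by Drasin \& Shea (1976), finds scales
at which it is more concentrated than a power law.

\begin{lemma}\label{lem:scale}
Let $a,\delta>0$. Let $k_0$ and $k_1$ be bounded, non-negative, measurable
functions on $[0,\infty)$ such that $k_0=0$ on $(\delta,\infty)$,
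$\inf_{[0,\delta]}k_0>0$, $k_1=0$ on $[0,\delta]$ and
$$\int_0^\infty k_0(u)u^{a-1}\,du=\int_0^\infty k_1(u)u^{a-1}\,du.$$
If $\sup_{r>0}r^{-a}\mu(r)=\infty$ then there are arbitrarily small $\rho>0$ with
$$\int k_0(\Vert\bt\Vert/\rho)\,d\Pi>\int k_1(\Vert\bt\Vert/\rho)\,d\Pi.$$
\end{lemma}

\begin{proof}
Put $k\equiv k_0-k_1$ and $W(u)\equiv\int_0^1k(ut)t^{a-1}dt$. Then $W$ is bounded
and $\inf_{[0,\delta]}W>0$. For $u>\delta$ we have
$W(u)=u^{-a}\int_u^\infty k_1(v)v^{a-1}dv\ge0$. For $x\ge0$ and $0<r<\rho_0$, a
change of variable gives
$$\int_r^{\rho_0}k(x/\rho)\rho^{-a-1}\,d\rho
=r^{-a}W(x/r)-\rho_0^{-a}W(x/\rho_0).$$
Suppose that $\int k(\Vert\bt\Vert/\rho)\,d\Pi\le0$ for all $\rho\le\rho_0$.
Setting $x=\Vert\bt\Vert$ and integrating with respect to $\Pi$ yields
$$r^{-a}\mu(\delta r)\inf_{[0,\delta]}W\le r^{-a}\int W(\Vert\bt\Vert/r)\,d\Pi
\le\rho_0^{-a}\sup W,\qquad 0<r<\rho_0.$$
Since $\mu\le1$, this makes $r^{-a}\mu(r)$ bounded on $(0,\infty)$, a
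contradiction.
\end{proof}

\subsection{Choice of Orientation}\label{sec:orient}

Since $\Vert\bS\bV\Vert\le1$, monotone convergence provides $h\in(0,g)$ for which
(\ref{eq:cond}) holds with $L_h(\bS)$ in place of $L_g(\bS)$. Put $a\equiv d-h$.
By Lemma \ref{lem:risk}, $r^{-a}\mu(r)$ is unbounded.

Let $\delta\equiv\ell^{-2}$ and $K\equiv\{\be:\Vert\bS\be\Vert\le\delta\}$, and
define
\begin{align*}
w_0(\be)&\equiv\exp(-\Vert\be\Vert^2)\,I(\be\in K),\\
w_1(\be)&\equiv(1+\Vert\be\Vert)
\exp\big\{-\tfrac12(\Vert\be\Vert-2\ell)_+^2\big\}\,I(\be\notin K).
\end{align*}
Our aim is to find $\rho$ and $\bQ$ such that, with $\be=(\rho\bQ\bS)^{-1}\bt$,
\begin{equation}
\int w_0(\be)\,d\Pi>\ell\exp\big(\tfrac12\ell^2+q^2+1\big)\int w_1(\be)\,d\Pi.
\label{eq:key}
\end{equation}

Put $k_i(u)\equiv E\,w_i(u\bS^{-1}\bU)$ for $i=0,1$. The average of $w_i(\be)$
over uniformly distributed $\bQ$ is $k_i(\Vert\bt\Vert/\rho)$. Both $k_i$ are
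bounded and have the support and positivity properties required in Lemma
\ref{lem:scale}. By polar coordinates and a linear change of variable,
\begin{equation}
T\equiv\frac{\int_0^\infty k_0(u)u^{a-1}du}{\int_0^\infty k_1(u)u^{a-1}du}
=\frac{\int_{\real^d}\Vert\bS\be\Vert^{-h}w_0(\be)\,d\be}
{\int_{\real^d}\Vert\bS\be\Vert^{-h}w_1(\be)\,d\be}.
\label{eq:T}
\end{equation}
The ball $\Vert\be\Vert\le\delta$ lies in $K$, and $w_0\ge e^{-1}$ on it. By
homogeneity, the last numerator is therefore at least
$c\,\delta^{d-h}\exp\{L_h(\bS)\}$. The last denominator is at most
$\delta^{-h}\int w_1(\be)\,d\be\le C\delta^{-h}\ell^{d+1}$. If $C_0$ is large
enough, it follows that
\begin{equation}
T\ge c\,\ell^{-3d-1}\exp\{L_h(\bS)\}
\ge\ell\exp\big(\tfrac12\ell^2+q^2+1\big).
\label{eq:Tlow}
\end{equation}
Lemma \ref{lem:scale}, applied to $k_0$ and $Tk_1$, gives arbitrarily small
$\rho$ for which $\int(w_0-Tw_1)(\be)\,d\Pi$ has a positive average over $\bQ$.
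For each such $\rho$, some $\bQ$ satisfies (\ref{eq:key}).

For the last statement of Result \ref{res:blind}, choose $h\in(1,g)$ so that the
assumed inequality holds with $h$ in place of $g$. Replace $w_0$ by
$\widetilde w_0(\be)\equiv e^{-1}I(\Vert\bS_\kappa\be\Vert\le\delta/\kappa)$.
Because $\Vert\be\Vert\le\kappa\Vert\bS_\kappa\be\Vert$, we have
$\widetilde w_0\le w_0$. The numerator in (\ref{eq:T}) is now at least
$c\,\kappa^{d-1}(\delta/\kappa)^{d-h}$. So the new ratio satisfies
$$\widetilde T\ge c\,\ell^{-3d-1}\kappa^{h-1}
\ge\ell^2\exp\big(\tfrac12\ell^2+q^2+1\big).$$
Apply Lemma \ref{lem:scale} with $\delta/\kappa$ in place of $\delta$. It gives
arbitrarily small $\rho$ for which
$\int\widetilde w_0\,d\Pi=e^{-1}\mu(\rho\delta/\kappa)$, which is free of $\bQ$,
exceeds $\widetilde T$ times the average of $\int w_1\,d\Pi$. By Markov's
inequality, (\ref{eq:key}) then holds with probability at least $1-1/\ell$.

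\subsection{Behaviour of the Posterior Distribution}

It remains to deduce (i) and (ii) from (\ref{eq:key}). The likelihood is
proportional to $\Lambda_{\bz}(\be)\equiv\exp(\bz^T\be-\Vert\be\Vert^2/2)$. Let
$\bz\in\mathcal Z$. On $K$ we have $|\eta_1|\le\delta$, so
$\bz^T\be\ge-1-q^2/2-\Vert\be\Vert^2/2$ and
$$\Lambda_{\bz}(\be)\ge\exp(-1-q^2/2)\,w_0(\be).$$
Outside $K$, use
$\Lambda_{\bz}(\be)=\exp(\Vert\bz\Vert^2/2-\Vert\be-\bz\Vert^2/2)$ and
$\Vert\bz\Vert\le2\ell$ to obtain
$$(1+\Vert\be\Vert)\Lambda_{\bz}(\be)\le\exp\{(\ell^2+q^2)/2\}\,w_1(\be).$$
These two bounds and (\ref{eq:key}) give
\begin{equation}
E\big\{(1+\Vert\be\Vert)I(\be\notin K)\,\big|\,\bz\big\}\le1/\ell.
\label{eq:out}
\end{equation}
Hence $E(|\eta_1|\,|\,\bz)\le\delta+1/\ell\le2/\ell$, which is (i).

By (\ref{eq:out}), conditioning on $K$ moves each of the two posteriors in (ii)
by at most $1/\ell$ in total variation. On $K$,
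$$\big|\log(\Lambda_{\bz}/\Lambda_{\bz'})\big|=|(z_1-z_1')\eta_1|\le2/\ell.$$
The two conditioned posteriors therefore have density ratio at least
$e^{-4/\ell}$, and so are within $4/\ell$ of each other. This proves (ii).

\section{Derivation of Result \ref{res:price}}\label{sec:d2}

Translating the prior changes neither $b$ nor $M$, so we may take the point to be
the origin. Use a design from Result \ref{res:blind}. Statement (i) at
$\bz=(\ell,0,\ldots,0)^T$ gives
\begin{equation}
b(\Pi,\bSig)\ge\ell-2/\ell.
\label{eq:blow}
\end{equation}
Now let the true value of $\be$ be $\be^1\equiv(\ell-q,0,\ldots,0)^T$, so that
$\bz=\be^1+\bZ$. If $\Vert\bZ\Vert\le q$ then $\bz\in\mathcal Z$. Also,
$P(\Vert\bZ\Vert>q)\le2^{d/2}e^{-q^2/4}$, because
$E\exp(\Vert\bZ\Vert^2/4)=2^{d/2}$. By (i),
\begin{equation}
M(\Pi,\bSig)\ge\big(1-2^{d/2}e^{-q^2/4}\big)(\ell-q-2/\ell)_+^2.
\label{eq:Mlow}
\end{equation}

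If $L$ is finite and exceeds a constant depending on $d$, then (\ref{eq:cond})
holds for
\begin{equation}
\ell^2=2L-(3d+12)\log L,\qquad q^2=4\log L.
\label{eq:choice}
\end{equation}
Indeed, its left-hand side is then at most $L-\log L+C$. Substitution into
(\ref{eq:blow}) and (\ref{eq:Mlow}) gives the stated bounds. For smaller $L$ they
hold after enlarging $C$. If $g=d$ then $L=\infty$, and we take $q=\ell/2$ and
let $\ell\to\infty$.

Finally, $\Vert\bS_\kappa\bV\Vert\le|V_1|+1/\kappa$ and the density of $V_1$ is
bounded below on $[0,\frac12]$. Hence
$$\exp\{L_g(\bS_\kappa)\}\ge c\int_{1/\kappa}^{1/\kappa+1/2}t^{-g}\,dt
\ge c\,\{J_g(\kappa)-1-2^d\}.$$
Since $L_g\ge0$, this implies $J_g(\kappa)\le C\exp\{L_g(\bS_\kappa)\}$. The last
assertion follows from $J_1(\kappa)=1+\log\kappa$ and, for fixed $g>1$,
$J_g(\kappa)\asymp\kappa^{g-1}$.

\section{Derivation of Result \ref{res:cap}}\label{sec:d3}

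Let $g$ be the saving at $\bt^0$. We must show that $g\le1-\varepsilon$, and may
assume $g>0$. By Result \ref{res:price}, $g<d$, and for each $\kappa$ the number
$L=L_g(\bS_\kappa)$ satisfies $2L-C\log(2+L)\le B^2$. This gives $L\le B^2+C$.
Substituting back gives $L\le B^2/2+C\log(2+B)$. Therefore
$$J_g(\kappa)\le(2+B)^C\exp(B^2/2)\quad\mbox{for all }\kappa\ge1.$$
As $\kappa\to\infty$, $J_g(\kappa)$ tends to $\infty$ if $g\ge1$ and to
$1+1/(1-g)$ if $g<1$. So $1-g\ge\varepsilon$. Under the assumption on $M$, the
second inequality of Result \ref{res:price} bounds $L$ uniformly in $\kappa$, and
the same argument applies.

\section{Derivation of Result \ref{res:upper}}\label{sec:d4}

In this section constants have the dependence stated in Result \ref{res:upper}.
Let $\pi$ be the prior density. The marginal density of $\by$ is
$p(\by)=E\,\pi(\by+\bSig^{1/2}\bZ)$.

\subsection{Reduction to a Marginal Density Bound}

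It suffices to prove that, for all $\by$ and $\bu$,
\begin{equation}
p(\by+\bSig^{1/2}\bu)\le Ce^L(1+\Vert\bu\Vert)^C\,p(\by).
\label{eq:harnack}
\end{equation}
To see this, put $\bx\equiv\bSig^{-1/2}(\bt-\by)$. Completing the square shows
that
$$E\{\exp(\bu^T\bx)|\by\}
=\exp(\Vert\bu\Vert^2/2)\,p(\by+\bSig^{1/2}\bu)/p(\by).$$
Take $\bu$ in the direction of $E(\bx|\by)$, with length $t\equiv\sqrt{2L+1}$.
Jensen's inequality and (\ref{eq:harnack}) give
$$\Vert E(\bx|\by)\Vert\le\frac t2+\frac{L+C\log(1+t)}{t}
\le t+\frac{C\log(1+t)}{t}.$$
Squaring yields the result.

Let $\omega_j^2$ be the largest eigenvalue of the $j$th diagonal block of
$\bSig$, so that $s_d\le\omega_j\le s_1\le1$. Define
$$F(\by)\equiv\prod_{j=1}^Gf_j(\Vert\by_j\Vert+\omega_j).$$
The $j$th block of $\bSig^{1/2}\bu$ has norm at most $\omega_j\Vert\bu\Vert$.
Thus $\by'\equiv\by+\bSig^{1/2}\bu$ satisfies
$\Vert\by_j\Vert+\omega_j\le(1+\Vert\bu\Vert)(\Vert\by'_j\Vert+\omega_j)$.
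Monotonicity of the $f_j$ and (\ref{eq:potter}) then give
\begin{equation}
F(\by+\bSig^{1/2}\bu)\le C(1+\Vert\bu\Vert)^CF(\by).
\label{eq:F}
\end{equation}
Monotonicity also gives $p(\by)\ge P(\Vert\bZ\Vert\le1)F(\by)$. So
(\ref{eq:harnack}) will follow from
\begin{equation}
p(\by)\le Ce^LF(\by)\quad\mbox{for all }\by.
\label{eq:pF}
\end{equation}

We need two further inequalities. By treating $r\ge\omega_j$ and $r<\omega_j$
separately in (\ref{eq:potter}),
\begin{equation}
f_j(r)\le C(1+\omega_j/r)^{g_j}f_j(r+\omega_j),\qquad r>0.
\label{eq:fj}
\end{equation}
Next, $(1+\Vert\bu\Vert)^C$ times the $N(\bzero,\bI_d)$ density is at most a
constant times the $N(\bzero,2\bI_d)$ density. So (\ref{eq:F}) implies that, for
any measurable $\psi\ge0$,
\begin{equation}
E\,(F\psi)(\by+\bSig^{1/2}\bZ)\le CF(\by)\,E\,\psi(\bxi),\qquad
\bxi\sim N(\by,2\bSig).
\label{eq:absorb}
\end{equation}

\subsection{The Single Group Case}

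Here $\omega_1=s_1$. By (\ref{eq:fj}),
$\pi(\bt)\le CF(\bt)\{1+(s_1/\Vert\bt\Vert)^g\}$. Anderson's (1955) inequality
states that shifting a centred Gaussian vector cannot increase the probability
that it lies in a symmetric convex set. Applying it to balls, after
(\ref{eq:absorb}), gives
$$p(\by)\le CF(\by)\{1+E(s_1/\Vert\bxi\Vert)^g\}
\le CF(\by)\{1+E\Vert\bS\bZ\Vert^{-g}\}.$$
Uniformly in $0<g<d$ we have
$E\Vert\bZ\Vert^{-g}\asymp d/(d-g)=E\Vert\bV\Vert^{-g}$. For both $\bZ$ and $\bV$
the direction is uniform and independent of the length. Therefore
\begin{equation}
E\Vert\bS\bZ\Vert^{-g}\asymp\exp\{L_g(\bS)\}.
\label{eq:ZV}
\end{equation}
This proves (\ref{eq:pF}) in case (a).

\subsection{The Several Groups Case}

Let $\widetilde\pi$ be the convolution of $\pi$ with
$N(\bzero,s_d^2\bI_d/2)$. Apply the single group version of (\ref{eq:pF}) to each
group, with the identity shape, and then apply (\ref{eq:fj}). The outcome is
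$$\widetilde\pi(\bt)\le C\prod_{j=1}^Gf_j\big(\Vert\bt_j\Vert+s_d/\sqrt2\big)
\le CF(\bt)\prod_{j=1}^G
\Big(1+\frac{\omega_j}{\Vert\bt_j\Vert+s_d}\Big)^{g_j}.$$
Now $p$ is the convolution of $\widetilde\pi$ with
$N(\bzero,\bSig-s_d^2\bI_d/2)$. This covariance matrix lies between $\bSig/2$ and
$\bSig$, so the corresponding density is at most $2^{d/2}$ times the
$N(\bzero,\bSig)$ density. From (\ref{eq:absorb}) and H\"older's inequality with
exponents $g/g_j$,
$$p(\by)\le CF(\by)\prod_{j=1}^G\left\{
E\Big(1+\frac{\omega_j}{\Vert\bxi_j\Vert+s_d}\Big)^{g}\right\}^{g_j/g}.$$
Projection on a leading eigenvector of the $j$th block shows that
$\Vert\bxi_j\Vert/\omega_j\ge|\zeta_j|$, where $\zeta_j$ is normal with variance
$2$ and so has density less than $1$. Also, $s_d/\omega_j\ge1/\kappa$. Each
expectation is therefore at most
$$C\Big\{1+\int_0^1(t+1/\kappa)^{-g}\,dt\Big\}\le CJ_g(\kappa).$$
The exponents $g_j/g$ sum to $1$, so (\ref{eq:pF}) holds in case (b).

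\section{Derivation of Result \ref{res:ghs}}\label{sec:d5}

Constants may now depend on $a$. The substitution $\lambda=rt$ shows that
$\Pi_{d,a}$ has density $f(\Vert\bt\Vert)$, where
\begin{equation}
f(r)\propto r^{a-d}H_a(r),\qquad
H_a(r)\equiv\int_0^\infty
\frac{t^{a-d-1}\exp\{-1/(2t^2)\}}{(1+r^2t^2)^{(a+1)/2}}\,dt.
\label{eq:H}
\end{equation}
For all $0<a\le d$, $H_a(r)$ decreases and $r^{a+1}H_a(r)$ increases. So $f$
decreases, and $f(r)/f(r')\le(r'/r)^{d+1}$ for $r\le r'$.

Let $a<d$ and $g=d-a$. Then $H_a(0)<\infty$. Hence $f(r)\le Cr^{-g}$ for all $r$,
and $f(r)\ge cr^{-g}$ for $r\le2$. Lemma \ref{lem:risk} gives the stated rate for
$R_n$. Condition (\ref{eq:potter}) holds with
\begin{equation}
A=\max\{d+1,\ H_a(0)/H_a(2)\},
\label{eq:A}
\end{equation}
so Result \ref{res:upper}(a) and (\ref{eq:Mb}) give the upper bounds on $b$ and
$M$.

For the lower bounds, take any design (\ref{eq:design}). With $w_0$ and $w_1$ as
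in Section \ref{sec:orient},
$$\int w_i(\be)\,d\Pi
=\rho^d\det(\bS)\int w_i(\be)f(\rho\Vert\bS\be\Vert)\,d\be.$$
On $K$ we have $\rho\Vert\bS\be\Vert\le1$. The bounds on $f$ therefore show that
$\int w_0\,d\Pi\ge cT\int w_1\,d\Pi$, where $T$ is (\ref{eq:T}) with $h=g$. By
(\ref{eq:Tlow}), after enlarging $C_0$, condition (\ref{eq:cond}) implies
(\ref{eq:key}) for this design. The argument of Section \ref{sec:d2} now gives
the lower bounds.

To prove (\ref{eq:Lghs}), scale so that $s_1=1$. For $d\ge2$,
$\Vert\bx\Vert^{1-d}$ is a constant multiple of
$\int_0^\infty\lambda^{-d}\exp\{-\Vert\bx\Vert^2/(2\lambda^2)\}\,d\lambda$. With
(\ref{eq:ZV}), this gives
$$e^L\asymp\int_0^\infty\prod_{k=1}^d(\lambda^2+s_k^2)^{-1/2}\,d\lambda
\asymp\int_0^\infty\prod_{k=1}^d\frac{1}{\max(\lambda,s_k)}\,d\lambda.$$
Put $D\equiv1/(s_1\cdots s_{d-1})$. In the last integral, the range
$\lambda<s_d$ contributes $D$ and the range $s_d<\lambda<s_{d-1}$ contributes
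$D\log(s_{d-1}/s_d)$. For $\lambda>s_{d-1}$ the integrand is at most
$Ds_{d-1}/\lambda^2$, so this range contributes at most $D$. This proves
(\ref{eq:Lghs}).

For independent groups, $R_n$ is the sum of the risks of the groups. A product of
Grouped Horseshoe priors with all $d_j\ge2$ therefore saves
$\sum_j(d_j-1)=d-G\ge1$ dimensions. The last assertion follows from Results
\ref{res:price} and \ref{res:upper}(b), together with (\ref{eq:Mb}).

\section{Derivation of Result \ref{res:robust}}\label{sec:d6}

\noindent\textit{Part (c).} For small $r$, split the integral $H_d(r)$ in
(\ref{eq:H}) at $t=1$ and $t=1/r$. The middle piece is of order $\log(1/r)$ and
the other two are bounded. Thus $f(r)\asymp\log(2+1/r)$ on $(0,2]$. It follows
that $\mu(r)\le Cr^d\log(2+1/r)$ for all $r$, with a matching lower bound for
$r\le1$. Lemma \ref{lem:risk} gives the expansion of $R_n$.

The score function is $-E\{(\bSig+\lambda^2\bI_d)^{-1}|\by\}\,\by$. In the two
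integrals over $\lambda$ that define this expectation, the range $\lambda\le1$
contributes $O\{\exp(-\Vert\by\Vert^2/4)\}$. For $\lambda>1$, the matrix
$\bSig+\lambda^2\bI_d$ lies between $\lambda^2\bI_d$ and $2\lambda^2\bI_d$. Also,
$\lambda^2p(\lambda)$ is bounded and has a positive limit as $\lambda\to\infty$.
Substitute $\lambda=\Vert\by\Vert t$ and use dominated convergence, with a
multiple of $(t^{-d-2}+t^{-d-4})\exp\{-1/(4t^2)\}$ as the dominating function.
This gives
$$\Vert\by\Vert^2E\{(\bSig+\lambda^2\bI_d)^{-1}|\by\}\to
\frac{\int_0^\infty t^{-d-4}e^{-1/(2t^2)}dt}
{\int_0^\infty t^{-d-2}e^{-1/(2t^2)}dt}\,\bI_d=(d+1)\bI_d.$$

\vskip2mm
\noindent\textit{Part (a).} By Result \ref{res:ghs} and part (c), the saving at
the origin is $\sum_j(d_j-a_j)$. Necessity follows from Result \ref{res:cap}. For
sufficiency, a group with $a_j<d_j$ satisfies (\ref{eq:potter}) with
$g_j=d_j-a_j$. A group with $a_j=d_j$ satisfies it with any $g_j\in(0,d_j)$ and a
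suitable $A$, because
$$\frac{\log(2+1/r)}{\log(2+1/r')}\le1+\frac{\log(r'/r)}{\log2},\qquad r\le r'.$$
So we can arrange that $g=\sum_jg_j<1$. Then $J_g(\kappa)$ is bounded in
$\kappa$, and Result \ref{res:upper}(b) applies.

\vskip2mm
\noindent\textit{Part (b).} Result \ref{res:cap} gives the lower bound. For the
upper bound, $H_a(0)/H_a(2)$ is continuous in $a\in[0,d-\frac12]$. So the
constant (\ref{eq:A}) is bounded over $g\in[\frac12,1)$. For every shape,
$$\exp\{L_g(\bS)\}\le E|V_1|^{-g}\le C/(1-g),$$
with $C$ depending only on $d$. Result \ref{res:upper}(a) completes the proof.

\section{Derivation of Result \ref{res:thresh}}\label{sec:d7}

Take $\ell$ and $q$ from (\ref{eq:choice}) and a design from Result
\ref{res:blind}. Put $\bt^1\equiv\rho\bQ\bS\be^1$, where
$\be^1=(\ell-q,0,\ldots,0)^T$. For large $L$,
$$\Vert\bt^1\Vert_{\bSig}=\ell-q\ge\sqrt{2L}-3\sqrt{\log L}
\quad\mbox{and}\quad 6/\ell\le5L^{-1/2}.$$
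The auxiliary variables are independent of $\by$ given $\bt$. Hence
$E(\gamma|\by)$ is the posterior mean of $E(\gamma|\bt)$, which is a
$[0,1]$-valued function of $\bt$.

Represent the data under $\bt^1$ and under $\bzero$ as $\bz=\be^1+\bZ$ and
$\bz'=\bZ$, with the same $\bZ$. On the event $\Vert\bZ\Vert\le q$, both lie in
$\mathcal Z$ and $\bz_{-1}=\bz'_{-1}$. By Result \ref{res:blind}(ii), the two
values of $E(\gamma|\by)$ then differ by at most $6/\ell$. The complementary
event has probability at most $2^{d/2}e^{-q^2/4}=2^{d/2}/L$, which gives the
result.

\end{document}
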